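# The Exact Expressive Power of Divide-and-Conquer Prompting in Large Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-Conquer (DaC) prompting has a language model split a task into independent sub-tasks, solve them recursively, and merge the answers. Zhang et al. (2024) stated that it lets a fixed-precision transformer decide all of $\mathsf{NC}^1$. Yang, Srebro and Li (2026) reached $\mathsf{EXP}$ using polynomial context, unbounded recursion, logarithmic precision and a chain of thought inside every call. We determine the power of DaC at fixed precision. With context $W\ge n$, recursion depth $D\ge W$ and answers of bounded length, it decides **exactly alternating time $O(D)$ with space $O(W)$**. One layer, one softmax head and one forward pass per call suffice. In particular, polynomial depth gives exactly $\mathsf{PSPACE}$, polynomial context gives exactly $\mathsf{EXP}$, and strictly shrinking sub-tasks give exactly alternating linear time. If the model samples and its majority answer is taken, polynomial context gives exactly $\mathsf{EXP}^{\mathrm{PosSLP}}$.

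## 1 Introduction

A large language model (LLM) spends a fixed number of layers on each prediction, however long the problem is. This confines a single prediction to shallow circuit classes (Merrill and Sabharwal, 2023). Prompting strategies recover power by using the model repeatedly. Chain-of-Thought (CoT) does so along one growing sequence (Wei et al., 2022). DaC does so along a tree whose branches never see each other.

The main theorem of Zhang et al. (2024) compares the problems solvable by plain input-output (IO) prompting with those solvable by DaC:

$$S(IO)\subset \mathsf{TC}^0\subseteq \mathsf{NC}^1\subseteq S(DaC).\tag{1}$$

It is stated for fixed precision, although its construction stores pointers and uses logarithmic precision. The strongest later result we know is due to Yang, Srebro and Li (2026). Their recursive models decide $\mathsf{TIME}(2^{O(W)})$ with context $O(W)$. They use logarithmic precision, hard attention and deterministic step-by-step generation, and they treat constant and unbounded recursion depth. Two questions remain:

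1. **RQ1: Given a context length and a recursion depth, exactly which problems can a fixed-precision transformer solve with DaC?**
2. **RQ2: What changes when the model writes chains of thought or samples its output?**

For RQ1, we show that a level of recursion is worth one step of an alternating Turing machine and a token of context is worth one tape cell, up to constant factors. The difficulty in the lower bound is that a causal model cannot send information to earlier positions. We use the choice of sub-task as a message that reaches all positions at once. The difficulty in the upper bound is that a single call can rewrite all $W$ tokens. We verify $W$ consecutive calls in alternating time $O(W)$.

For RQ2, we show that chains of thought in log-precision calls simulate time $\tau$ at depth $O(1+\tau/W)$. We also show that sampling with a majority vote adds exactly an oracle for the sign of arithmetic circuits.

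## 2 Related Work

### 2.1 Expressive Power of Transformer

Chiang et al. (2023) and Li and Cotterell (2025) bound fixed-precision transformers by weak logics. Our Lemma A.2 is a simple bound of this familiar kind. Li and Wang (2025) obtain Turing completeness at constant bit-size through a relative position encoding adjusted to the window length. With polynomial padding and polylogarithmically many loops, transformers capture the classes $\mathsf{TC}^k$ (Merrill and Sabharwal, 2025). We borrow two devices: counting by attending to a start token (Weiss et al., 2021), and letting small softmax weights round to zero (Li et al., 2024).

### 2.2 Prompting Strategies of LLM

Polynomially long CoT captures $\mathsf P$ at logarithmic precision (Merrill and Sabharwal, 2024). Rizvi-Martel et al. (2025) prove depth and communication trade-offs for agents that share out an input. The closest work is Yang, Srebro and Li (2026), one of whose proofs already connects recursion to alternation (Chandra et al., 1981). We obtain that connection at constant precision and constant overhead, and prove its converse. The converse adapts the crossing-sequence method for one-tape machines (Paterson, 1972; Paul et al., 1980).

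PosSLP asks whether a $\{+,-,\times\}$ circuit on the constant $1$ has a positive value (Allender et al., 2009). It is not known to lie in the polynomial hierarchy. Etessami and Yannakakis (2009) related it to threshold questions for hierarchical Markov chains, and our sampling theorem builds on their idea.

## 3 Preliminary of Divide-and-Conquer Prompting

We use the multi-level solver of Zhang et al. It has a model $L$, fixed prompts $d,t,m$ for dividing, tackling and merging, a problem size $f$, and a threshold $w$.

> **Algorithm 1: $T(X)$**
> 1. $(X_1,\dots,X_k)\leftarrow L(d,X)$.
> 2. For each $j$, set $a_j\leftarrow T(X_j)$ if $f(X_j)>w$, and $a_j\leftarrow L(t,X_j)$ otherwise.
> 3. Return $L(m,\ \mathrm{[SEP]}a_1\cdots\mathrm{[SEP]}a_k)$.

The test $f(X)>w$ must be decidable by a finite automaton, so that it hides no computation. An input $x$ is accepted when $T(x)$ begins with the token $\mathsf Y$.

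**Definition 1.** A **fixed-precision transformer** has a finite vocabulary, fixed depth and width, causal softmax attention, ReLU feed-forward blocks and periodic position embeddings. Its numbers are the multiples of $2^{-b}$ in $[-B,B]$, for constants $b,B$. Every operation is rounded to the nearest such number. Sums run from left to right, and softmax first subtracts the largest score.

A call is **one forward pass** on the task surrounded by the prompt. As in the construction of Zhang et al., the response is read off the positions. Each position selects one of finitely many tuples $(y_0,\dots,y_k)$ of possibly empty words. *Channel $j$* is the concatenation of the words $y_j$ over all positions. The response to $d$ consists of channels $1,\dots,k$, and the response to $t$ or $m$ is channel $0$. Selection is greedy unless stated otherwise.

**Definition 2.** $S(W,D)$ is the class of languages decided by such a solver with $O(W(n))$ tokens per call and recursion depth $O(D(n))$. Its subclass $S_1(W,D)$ requires all answers to have $O(1)$ tokens. The value $\infty$ removes a bound, but the solver must still halt.

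Throughout, $W\ge n$ and $D\ge\log n$, and finite bounds are computable in binary in time $O(W)$. The class $\mathsf{ATISP}(D,W)$ is defined by multitape alternating machines, with random access to the input, whose branches all halt in time $O(D)$ and space $O(W)$. We use uniform $\mathsf{NC}^1=\mathsf{ATIME}(\log n)$ (Ruzzo, 1981). We also use $\mathsf{ATIME}(\mathrm{poly})=\mathsf{PSPACE}$ and $\mathsf{ATISP}(\infty,W)=\mathsf{TIME}(2^{O(W)})$ (Chandra et al., 1981).

## 4 Main Theoretic Results

Section 4.1 answers RQ1 and Section 4.2 answers RQ2. Full proofs are in the Appendix.

### 4.1 Divide-and-Conquer vs. IO Prompting

**Theorem 4.1.**

* **(a)** *For all $W$ and $D$, $\mathsf{ATISP}(D,W)\subseteq S_1(W,D)$. One layer, one head and one-token answers suffice.*
* **(b)** *If $W\le D<\infty$, then*
$$S_1(W,D)=\mathsf{ATISP}(D,W)\qquad\text{and}\qquad S(W,D)\subseteq\mathsf{ATISP}(D\log W,\,W).$$
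* **(c)** *$S(\infty,D)\subseteq\mathsf{SPACE}(D)$ and $S(W,\infty)=S_1(W,\infty)=\mathsf{TIME}(2^{O(W)})$.*

Together with Proposition 4.4 and the space hierarchy theorem, this replaces (1) by

$$S(IO)\subsetneq\mathsf{NC}^1\subseteq S(n,\log n)\subseteq\mathsf L\subsetneq\mathsf{PSPACE}=S(\mathrm{poly},\mathrm{poly})\subseteq\mathsf{EXP}=S(\mathrm{poly},\infty).$$

Thus $\mathsf{NC}^1$ needs only linear context, logarithmic depth and polynomially many calls.

**Proof Sketch:** At fixed precision every call is a finite transducer. A path of the recursion is therefore a cascade with constant memory per level, and cutting this cascade recursively gives the upper bounds (Appendix A.3). The lower bound passes through the following game.

**Definition 3.** In a **stack game**, each token has one of $K$ colors, and input tokens have color $1$. In a string $X$, stack $s$ is the subsequence of color $s$, with its top on the left. There are finitely many instructions. Each specifies:

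* for every color $s$, a word $u_s$ to pop, possibly flagged *exact*;
* a word $z$ of non-input tokens to put in front of $X$;
* optionally a parity, in which case input tokens at positions of $X$ with that parity are also deleted.

An instruction is *legal* if each stack $s$ begins with $u_s$, and equals $u_s$ when flagged. Two players alternately apply legal instructions, starting from the input. A player who cannot move loses.

**Theorem 4.2.** *For every stack game with finite plays, a fixed-precision transformer with one layer and one head makes $T(x)=\mathsf Y$ exactly when the first player wins. The depth is at most one more than the length of the longest play. The context is linear in the longest string reached.*

**Proof Sketch:** Channel $j$ applies instruction $j$ without knowing whether it is legal. Any position that sees a violation writes an error token. To do this, a position only needs to know how far down its own stack it lies. See Appendix A.2.

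Problem size is most naturally measured by length. Call a solver **shrinking** if, on all but finitely many inputs, every sub-task that is divided further is shorter than its parent.

**Theorem 4.3.** *Shrinking solvers with answers of bounded length decide exactly $\mathsf{ATIME}(n)$.*

The proof is in Appendix A.4. This class contains $\mathsf{SPACE}(\sqrt n)$ by Savitch's recursion, so it is unconditionally larger than $\mathsf{NC}^1$. Our answer to **RQ1** is:

*At fixed precision, recursion depth is alternating time and context length is alternating space.*

### 4.2 DaC vs. CoT and Self-Consistency

We first record why Definition 1 reads its output from all positions.

**Proposition 4.4.** *In the arithmetic of Definition 1, IO prompting and CoT of any length decide only regular languages. The same holds for DaC if its calls generate their responses autoregressively.*

*Proof.* By the proof of Lemma A.2, the model is in one of finitely many states after reading $x$, and a finite automaton computes that state. The state determines everything generated afterwards. In DaC, it determines the sub-tasks of the root, and hence the answer. ∎

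At logarithmic precision autoregressive calls are useful, because they save depth.

**Proposition 4.5.** *Let $W$ be polynomially bounded and let $\tau(n)$ be computable in binary in time $O(W)$. DaC with autoregressive calls to a log-precision hard-attention transformer decides $\mathsf{TIME}(\tau)$ with context $O(W)$, constant fan-out and depth $O(1+\tau/W)$.*

Yang, Srebro and Li index sub-tasks by single time steps and state a depth bound polynomial in $\tau$. Our proof (Appendix A.5) uses the block decomposition of Hopcroft et al. (1977) and Williams (2025).

Now let the positions sample independently, in proportion to their softmax weights. Self-consistency (Wang et al., 2023) repeats a run and takes the majority. It converges to the correct verdict exactly when that verdict has probability above $1/2$.

**Definition 4.** $S_{\rm vote}(W)$ is the class of languages with a sampling solver that always halts, always uses context $O(W)$, and is correct with probability above $1/2$ on every input. For $S_{2/3}(W)$, this probability must be at least $2/3$.

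**Theorem 4.6.**
$$S_{\rm vote}(W)=\mathsf{TIME}^{\mathrm{PosSLP}}(2^{O(W)})\qquad\text{and}\qquad S_{2/3}(W)=\mathsf{TIME}(2^{O(W)}).$$
*One layer and one head suffice. The upper bounds hold for any model whose response probabilities on calls of $\ell$ tokens are rational and can be tabulated in time $2^{O(\ell)}$.*

**Proof Sketch:** A sub-task returns one token, but the bias of that token is a rational number that can be far longer than the context. Recursion performs exact arithmetic on these biases, and a rational approximation of the sign function replaces the oracle. See Appendix A.6.

Our answer to **RQ2** is:

*Chains of thought inside log-precision calls save depth. Sampling adds nothing at bounded error, and adds exactly a PosSLP oracle under majority vote.*

### 4.3 Advantages of DaC

Table 1 collects the guarantees. At the same precision, IO prompting and CoT stay within the regular languages.

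| Context | Depth | Other conditions | Power of DaC |
|---|---|---|---|
| linear or more | $O(\log n)$ | | between $\mathsf{NC}^1$ and $\mathsf L$ |
| linear | linear | shrinking, bounded answers | $\mathsf{ATIME}(n)$ |
| $W$ | $D\ge W$ | bounded answers | $\mathsf{ATISP}(D,W)$ |
| polynomial or more | polynomial | | $\mathsf{PSPACE}$ |
| polynomial | unbounded | greedy or bounded error | $\mathsf{EXP}$ |
| polynomial | unbounded | majority vote | $\mathsf{EXP}^{\mathrm{PosSLP}}$ |

*Table 1: Fixed-precision DaC. Every row after the first is an equality.*

## 5 Conclusions

The inclusion $\mathsf{NC}^1\subseteq S(DaC)$ is the logarithmic-depth case of a correspondence between DaC and alternation. For bounded answers, the correspondence is exact once depth reaches the context length. A one-head transformer with constantly many bits attains it, and the same architecture reaches $\mathsf{EXP}^{\mathrm{PosSLP}}$ under majority vote.

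## A Appendix

### A.1 Discussions and Limitations

**Comparison with recursive models.** Theorem 4.1 reaches the class of Yang, Srebro and Li without growing precision, hard attention or a chain of thought. It uses position-wise output, whereas their model is autoregressive. Proposition 4.4 shows that autoregressive calls cannot replace it in our arithmetic.

**Remaining gaps.** For long answers and $D\ge W$, our bounds on alternating time differ by a factor $\log W$. For $D<W$, the class lies between $\mathsf{ATIME}(D)$ and $\mathsf{SPACE}(D)$. These upper bounds use the causal mask, periodic positions and left-to-right sums. The constructions work for any order of summation.

**Cost.** The number of calls can be exponential in the depth, and the margins in $S_{\rm vote}$ can be far too small to detect in practice. Whether $\mathsf{EXP}^{\mathrm{PosSLP}}$ is strictly larger than $\mathsf{EXP}$ is open. Strictness would imply $\mathrm{PosSLP}\notin\mathsf P$.

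### A.2 Proof to Theorem 4.2 and Theorem 4.1(a)

Every call begins with an uncolored token BOS, and every other token has a color. The *rank* of a position is the number of tokens of its color up to and including it.

**Lemma A.1.** *Fix $r\ge1$. A one-layer, one-head fixed-precision transformer can select, at each position, a tuple that is any prescribed function of the token, the parity of the position and $\min(\mathrm{rank},r+1)$. Under sampling, it can select either one prescribed tuple surely or two prescribed tuples with probability $1/2$ each.*

*Proof.* Choose $b$ with $2^b\ge4(r+2)^2$, and an integer $C$ such that $e^{-C}$ rounds to $0$. A token of color $s$ has query $e_s$, key $-C(\mathbf 1-e_s)$ and value $0$. BOS has query $0$, key $0$ and value $1$.

A position of rank $\rho$ gives score $0$ to BOS and to $\rho$ other positions, and score $-C$ to the rest. The head therefore outputs the rounding of $1/\min(\rho+1,B)$. Take an integer $B\ge r+2$. The output is nonincreasing in $\rho$. It is strictly decreasing on $1\le\rho\le r+1$, because consecutive unrounded values there differ by more than $2^{-b}$. So it determines $\min(\rho,r+1)$.

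The head's output times $2^b$ is an integer in $[0,2^b]$. A linear map encodes this integer, the token and the parity injectively as one bounded integer $\nu$. For each possible value $\nu_0$, the feed-forward block computes
$$[\nu=\nu_0]=\mathrm{ReLU}(\nu-\nu_0+1)-2\,\mathrm{ReLU}(\nu-\nu_0)+\mathrm{ReLU}(\nu-\nu_0-1).$$
A linear read-out gives logit $0$ to the prescribed tuple or tuples and $-C$ to all others. These integers are bounded independently of $B$ and of the input, so they are computed exactly once $B$ is large enough. ∎

**Proof of Theorem 4.2.** Let there be $k$ instructions, and let $r\ge1$ bound the lengths of their popped words. The prompts follow the task. The prompt $d$ is $\#_1\cdots\#_K$, where $\#_s$ is a new token of color $s$. The prompts $t$ and $m$ are single tokens. The tokens $m$ and $\mathsf N$ have color $K+1$. The tokens $t$, $\mathsf Y$, [SEP] and the error token $\bot$ have color $K+2$.

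On channel $j\ge1$, positions act according to instruction $j$:

* BOS writes $z$.
* A task token of color $s$ and rank $\rho\le|u_s|$ writes nothing if it equals the $\rho$-th letter of $u_s$, and writes $\bot$ otherwise.
* A task token of color $s$ and rank $\rho>|u_s|$ writes $\bot$ if $u_s$ is flagged exact. Otherwise it copies itself, unless the parity option deletes it.
* The token $\#_s$ writes $\bot$ if its rank is at most $|u_s|$, which means that stack $s$ is too short. Otherwise it writes nothing.

If the instruction is legal, channel $j$ is the string it produces. Otherwise the channel contains $\bot$.

On channel $0$, the token $t$ writes $\mathsf Y$. The token $m$ writes $\mathsf Y$ if its rank is at least $2$, that is, if some answer is $\mathsf N$. Otherwise it writes $\mathsf N$. All other outputs are empty. Lemma A.1 realizes these rules.

Set $w=0$. Let $f(X)=0$ if $X$ contains $\bot$, and let $f$ be positive otherwise. On strings reached in play, take $f(X)$ to be one plus the length of the longest remaining play, so that $f$ decreases along the recursion.

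An illegal move is tackled and returns $\mathsf Y$. Hence $T(X)=\mathsf Y$ exactly when some legal move leads to a string $X'$ with $T(X')=\mathsf N$. By induction on $f$, this says that the player to move wins. Each channel has at most $|X|+O(1)$ tokens, which gives the context bound. ∎

**Proof of Theorem 4.1(a).** Take an alternating machine with time $O(D)$ and space $O(W)$. Whenever it queries the input, let it guess the symbol and then branch universally. One branch continues, and the other checks the guess and halts. Each branch now reads the input at most once, at its end.

Store each work tape, and the index tape, as two stacks. Store the control state as a one-token stack, which is empty at the start. The exact flag detects empty stacks, so one machine step takes $O(1)$ moves. Insert forced moves so that the first player makes the existential choices and the second makes the universal ones. At a halting configuration, arrange that the loser is to move and has no legal instruction.

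It remains to check the input symbol at index $i$, counted from $0$. The input tokens always form a suffix of the string. Each instruction changes the number of other tokens by a fixed amount, so the control state can track the parity of that number. One instruction can therefore keep exactly the input tokens whose index within the input stack has a chosen parity.

Process the bits of $i$ from the least significant, each time keeping the indices congruent to the current bit. Each step replaces the target index $i$ by $\lfloor i/2\rfloor$. At the end the required symbol is on top, or the stack is empty if the index was out of range. The index has $O(D)$ bits, so this takes $O(D)$ moves.

Plays have length $O(D)$ and strings have length $n+O(W)$. Theorem 4.2 completes the proof. ∎

### A.3 Proof to Theorem 4.1(b) and (c)

A *transducer* is a deterministic finite automaton that writes a word of bounded length on each transition. Its input is followed by an end marker. On reading the marker, it writes a last word followed by the marker.

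**Lemma A.2.** *For a fixed prompt, each channel of a fixed-precision transformer is computed by a transducer.*

*Proof.* A head makes three left-to-right accumulations: the largest score, the softmax denominator and the weighted sum. Each term depends only on the key and value at its own position, the query, the final maximum and the final denominator.

The last three quantities range over a finite set. For every head and every possible choice of them, store the running values of the three accumulations. Also store the position modulo the period. This is a finite state. From it and the next token we can compute, layer by layer, all activations at the new position and the updated state. The prompt only affects the initial state and the first and last outputs. ∎

A *cascade* of transducers $\varphi_1,\dots,\varphi_h$ has cells $1,\dots,h$. Cell $j$ holds the name and state of $\varphi_j$ and a bounded buffer of pending output. A configuration thus has $O(h)$ bits.

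A *transfer across boundary $j$* removes the first token of buffer $j$ and feeds it to cell $j+1$, whose buffer must be empty. That cell then updates its state and fills its buffer. Boundary $0$ reads the input and boundary $h$ writes the output. A *run* is a sequence of transfers.

Any run that starts in the initial configuration, reads all of $X$ and its marker, and ends with empty buffers writes $\varphi_h(\cdots\varphi_1(X))$. Such a run exists: always serve the last nonempty buffer, and read input when all are empty. The tokens crossing boundary $j$ form the $j$-th intermediate string.

**Lemma A.3.** *Fix finitely many transducers. There is an alternating machine that takes $1^R$, strings $X,X'$ and a list $\varphi_1,\dots,\varphi_h$ of these transducers, with $h,|X|,|X'|<R$, and runs in time $O(R)$. It rejects if $X'\ne\varphi_h(\cdots\varphi_1(X))$. It accepts if equality holds and all intermediate strings are shorter than $R$.*

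*Proof.* A *claim* $(c,u,v,c')$ says that some run of a cascade goes from configuration $c$ to $c'$ while reading $u$ and writing $v$. Its *height* is the number of cells. True claims compose in two ways:

* **In time.** The claims $(c,u,v,c')$ and $(c',u',v',c'')$ give $(c,uu',vv',c'')$.
* **In height.** The claims $(c_1,u,z,c_1')$ and $(c_2,z,v,c_2')$ give $(c_1c_2,u,v,c_1'c_2')$. To see this, interleave the two runs so that each token of $z$ is read as it is written.

Call a claim *$R$-small* if its height and the lengths of its two words are at most $R$, and some run with at most $R^2$ transfers witnesses it. We show that, for $R\ge100$, every $R$-small claim is composed of at most $220$ claims that are $\lfloor3R/4\rfloor$-small.

Cut the run after every $\lfloor R^2/100\rfloor$ transfers, after every $\lfloor R/2\rfloor$ input tokens, and after every $\lfloor R/2\rfloor$ output tokens. This gives at most $110$ pieces. Each has at most $R^2/100$ transfers and words of length at most $R/2$.

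If the height $h$ is at most $3R/4$, we are done. Otherwise there are at least $R/5$ boundaries between $h/3$ and $2h/3$. In each piece, one of them is crossed at most $R/20$ times. Split the piece there. Both parts have height at most $2R/3$, so both are $\lfloor3R/4\rfloor$-small.

The machine first guesses a final configuration with empty buffers. This forms a claim about $X$ and $X'$. It then repeats the following round:

1. Guess a decomposition of the above shape, which takes $O(R)$ symbols.
2. Check the heights and lengths, and check by $O(1)$ string comparisons that the parts compose to the current claim.
3. Universally choose a part, copy it out, and replace $R$ by $\lfloor3R/4\rfloor$.

When $R<100$, a finite table decides the claim. The total time is a geometric series with sum $O(R)$.

A false claim always has a false part, so it is rejected. Under the acceptance hypothesis, the full run has at most $(h+1)R\le R^2$ transfers. The first claim is then $R$-small and is accepted. ∎

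**Proof of Theorem 4.1(b).** By part (a), only the upper bounds remain. The simulating machine stores a *checkpoint* task, a path of at most $W$ child indices from the checkpoint to the current task $X$, and an assertion about $T(X)$. It starts with checkpoint $x$ and the assertion that $x$ is accepted.

Consider a statement that gives the outcome of the test $f(X_j)>w$, or gives $L(t,X_j)$ or one of its symbols, for a child $X_j$ of $X$. Such a statement can be verified in time $O(W)$. The machine guesses $X_j$ and branches universally. One branch checks the guess against the checkpoint and the path, using Lemma A.3 with $R=O(W)$. The other checks the statement directly. We call this a *side check*. It ends the branch on which it runs, so no branch pays for it more than once.

*Bounded answers.* The assertion has the form $T(X)=a$. The machine guesses the $k$ answers of the children, checks their merge in a finite table, and universally chooses a child $j$. It guesses whether that child is divided further, and branches universally between a side check of this guess and continuing.

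If the child is tackled, a side check verifies its answer. Otherwise the machine appends $j$ to the path and continues with the guessed answer as its assertion. This costs $O(1)$ per level.

After every $W$ levels, the machine guesses the current task. It universally either verifies the guess by Lemma A.3 and halts, or adopts it as the checkpoint and clears the path. This costs $O(W)$ per $W$ levels. A binary counter, with constant amortized cost, rejects any branch that exceeds the solver's depth bound.

The total time is $O(D+W)=O(D)$ and the space is $O(W)$. A true assertion is accepted by guessing truthfully. A false guess about a task or a test fails its check. If those guesses are true and the assertion is false, then the merge check fails or some child's assertion is false. By induction on the counter, false assertions are rejected.

*Arbitrary answers.* Pad answers with blanks to a common length $O(W)$, and let the merge transducer skip blanks. Assertions now have the form "symbol $i$ of $T(X)$ is $a$".

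Whether a given output symbol of a fixed transducer equals $a$ is decidable in alternating logarithmic time. Indeed, the state before each input position is a regular property of the prefix, and the number of symbols written so far is a sum of bounded terms. Uniform $\mathsf{NC}^1$ contains the regular languages and is closed under first-order and counting operations (Barrington et al., 1990).

Run such a procedure on the padded answers of the children, in the normal form of Appendix A.2. Each branch takes time $O(\log W)$ and ends by checking at most one symbol of one child's answer. That check becomes the next assertion. The rest of the simulation is unchanged, so the time is $O(D\log W)$. ∎

**Proof of Theorem 4.1(c).** Traverse the recursion tree depth first. Store the current path and the state of the merge transducer at each node on it. To test or tackle the current task, regenerate it from $x$ by restarting the cascade of dividers along the path.

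Feed the output of a tackled task to its parent's merge transducer, that transducer's output to the next one up, and so on. Feed [SEP] to a node's merge transducer on entering each child, and the end marker after its last child. Only $O(D)$ states and bounded buffers are stored. The space is $O(D+\log n)=O(D)$, whatever the context length.

With context $O(W)$ there are only $2^{O(W)}$ tasks. None is its own descendant, because the solver halts. Evaluating each task once takes time $2^{O(W)}$. The reverse inclusion is part (a) with $D=\infty$. ∎

### A.4 Proof to Theorem 4.3

A shrinking solver with bounded answers has depth $O(n)$ and context $O(n)$. Theorem 4.1(b) gives the upper bound.

Conversely, take an alternating linear-time machine. We may assume that it reads its input sequentially, since the one query at the end of a branch can be served in time $O(n)$ by counting down the index. Fix an even constant $g\ge8$. We build a stack game with two phases.

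**Phase one.** Each move pops $g$ input tokens. It pushes one token that encodes them, and pushes $g/2$ *fuel* tokens on a separate stack. This shortens the string, even if the move also creates the state token. The phase ends when fewer than $g$ input tokens remain.

**Phase two.** The game packs the remaining input, moves the packed input into place, and simulates the machine with $g$ tape cells per token. Two moves simulate $g$ steps. The first player announces one of the finitely many strategies for the existential choices in those steps. The second player announces the universal choices and carries out the steps, which affect at most three packed tokens per tape.

Phase two has at most $c(n/g+1)$ moves, each pushing at most $c$ tokens, for an integer $c$ independent of $g$. Let each of these moves also pop $c+1$ fuel tokens, so that it shortens the string. If $g\ge4c(c+1)$ and $n\ge2g$, there is enough fuel:
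$$c(c+1)(n/g+1)\le (g/2)\lfloor n/g\rfloor .$$

Merge the first two moves of phase one into a single move, which is legal only when $n\ge2g$. Decide shorter inputs by separate opening instructions with exact flags. Theorem 4.2 recurses only on legal moves, so the resulting solver is shrinking. ∎

### A.5 Proof to Proposition 4.5

We use Theorem 2 of Merrill and Sabharwal (2024). For a multitape Turing machine running in polynomial time $s$, it gives a log-precision decoder with saturated attention and projected pre-norm that generates $O(s)$ intermediate tokens and then the machine's output. It therefore suffices to make every call computable in time $O(W)$.

Cut the computation into $E=\lceil O(\tau)/W\rceil$ epochs of $W$ steps, and cut each tape into blocks of $W$ cells. A task consists of $x$ and a label $(E,i,h,j)$, padded to length $\Theta(W)$. Its answer contains the label, the state after epoch $i$, and the block of tape $h$ at offset $j$ from the block then under the head. The head position is marked.

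In one epoch, a head stays within offsets $-1,0,1$. So the answer can be computed in time $O(W)$ from constantly many answers for epoch $i-1$: offsets $-1,0,1$ on every tape, and offsets $j-1,j,j+1$ on tape $h$. The divider lists these sub-tasks in a fixed order, and the merge recovers its own label from theirs.

Tasks with $i=0$ are tackled directly from $x$. The root acts as $(E,E,1,0)$, and its merge outputs the verdict. The depth is $E$. ∎

### A.6 Proof to Theorem 4.6

**Upper bounds.** There are $2^{O(W)}$ tasks reachable with positive probability. They form an acyclic graph, since a cycle would allow an infinite run. We have
$$\Pr[T(X)=a]=\sum_{(X_j),(a_j)}\Pr[L(d,X)=(X_j)]\cdot\prod_j\Pr[X_j\text{ returns }a_j]\cdot\Pr[(a_j)\text{ merges to }a].$$
Both lists have total length $O(W)$, so the sum has $2^{O(W)}$ terms. The acceptance probability is thus computed by a $\{+,\times\}$ circuit with $G=2^{O(W)}$ binary gates and rational inputs, constructible in time $2^{O(W)}$. Keeping numerators and denominators separately, one PosSLP query compares it with $1/2$.

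All gate values lie in $[0,1]$. Round the inputs and every gate down to $G+10$ fractional bits. Each gate at most doubles the largest error and adds $2^{-G-10}$, so the final error is below $1/6$. Hence $S_{2/3}(W)\subseteq\mathsf{TIME}(2^{O(W)})$. Equality follows from Theorem 4.1(a), whose transformer selects each tuple surely.

**Lower bound.** Take a machine with a PosSLP oracle and running time $\tau=2^{O(W)}$. Call a circuit depending on $x$ *local* if its gates have names of $O(W)$ bits, and the type and inputs of each gate are computable from its name and $x$ in space $O(W)$.

*Step 1: a circuit with sign tests.* At polynomial cost in $\tau$, let the machine pad every query to $\tau$ gates and write it as a table of bits $s_{ijl\circ}$ in fixed tape cells. Such a bit says that gate $i$ applies $\circ\in\{+,-,\times\}$ to gates $j$ and $l$.

Write the usual tableau circuit of the machine with $1-a$ for negation and $ab$ for conjunction. To each row attach the evaluator
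$$g_0=1,\qquad g_i=\sum_{j,l<i}\ \sum_{\circ}s_{ijl\circ}\,(g_j\circ g_l),$$
and pass $[g_\tau>0]$ to the next row as the oracle's reply. Let the output be $1$ for acceptance and $-1$ for rejection.

This circuit is local. It has at most $G=2^{O(W)}$ gates, where we take $G\ge2$. Its values are integers of magnitude at most $M=2^{2^G}$.

*Step 2: removing the tests.* We use a scaled Newton iteration for the sign function (cf. Byers and Xu, 2008). A reduction of an oracle computation to one PosSLP instance also appears in arXiv:2612.22698. We give a proof because we need locality.

Suppose $\tilde a$ is within $1/4$ of an integer $a$ with $|a|\le M$. Put $y=4\tilde a-2$ and $R_j=2^{2^j}$. Then $1\le|y|\le R_{G+1}$, and $y>0$ exactly when $a>0$. For $j=G+1,\dots,1$, apply
$$y\leftarrow\frac{y+R_j/y}{2R_{j-1}}.$$
This preserves the sign and turns $1\le|y|\le R_j$ into $1\le|y|\le R_{j-1}$. So we end with $1\le|y|\le2$.

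Now apply $y\leftarrow(y+1/y)/2$ a further $3G$ times. Each step replaces $(|y|-1)/2$ by at most its square. Thus $(1+y)/2$ ends within $\eta=2^{-2^{3G}}$ of $[a>0]$.

Replace every test by this gadget, producing the constants $R_j$ by repeated squaring. An arithmetic gate multiplies an error of at most $1$ by at most $3M$. By induction, the error at the $i$-th original gate is at most $\eta(3M)^i$. This is at most $1/4$, because $G(2^G+2)+2\le2^{3G}$.

We obtain a local $\{+,-,\times,\div\}$ circuit that never divides by zero. Its value is positive if $x$ is accepted and negative otherwise.

*Step 3: numbers as biases.* The bias of a random bit $U$ is $2\Pr[U=1]-1$. Constant bits have bias $\pm1$. Negating a bit negates its bias, and a fair choice between two bits averages their biases. In particular, bias $0$ is available.

Let $U,V$ be independent with biases $\alpha,\beta$. A uniform choice among
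$$U\wedge V,\qquad\neg U\wedge\neg V,\qquad\neg(U\wedge\neg V),\qquad\neg(\neg U\wedge V)$$
equals $1$ with probability $(2+\alpha\beta)/4$. Its bias is therefore $\alpha\otimes\beta:=\alpha\beta/2$.

Represent each value from Step 2 as a ratio $\alpha/\beta$ of two biases, with $\beta\neq0$. Subtraction uses negation of the numerator, and the other operations are
$$\frac\alpha\beta+\frac{\alpha'}{\beta'}=\frac{\mathrm{avg}(\alpha\otimes\beta',\ \alpha'\otimes\beta)}{\mathrm{avg}(\beta\otimes\beta',\ 0)},\qquad
\frac\alpha\beta\cdot\frac{\alpha'}{\beta'}=\frac{\alpha\otimes\alpha'}{\beta\otimes\beta'},\qquad
\frac\alpha\beta\div\frac{\alpha'}{\beta'}=\frac{\alpha\otimes\beta'}{\beta\otimes\alpha'}.$$
At the output take $\alpha\otimes\beta$, which has the sign of $\alpha/\beta$.

This gives a local acyclic circuit of constants, NAND gates of fan-in one or two, and fair-choice gates. Evaluate it as a tree, with fresh randomness at each use of a gate. Its output is then correct with probability above $1/2$.

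*Step 4: the transformer.* Extend stack games by *coin instructions*, which push one of two words $z$ with equal probability. We use a coin instruction only where it is the sole legal move.

In the construction of Theorem 4.2, let BOS choose fairly between two tuples, as Lemma A.1 permits. The tuples differ only on the channels of coin instructions. At most one legal child depends on this choice, and distinct calls sample independently. Reading $\mathsf Y$ as $1$ and $\mathsf N$ as $0$, the value $T(X)$ is the NAND of independent evaluations of the legal children.

The game keeps a copy of $x$ and the current gate name on its stacks. It computes the gate's type and inputs in space $O(W)$ by forced moves. Each forced move negates the value, so we always use an even number of them for this bookkeeping. The gates are played as follows:

* A NAND gate is one move, with one option for each input.
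* A fair-choice gate is a coin move followed by a forced move.
* The constant $0$ has no legal move, and the constant $1$ is a forced move to $0$.

Every play is finite because the circuit is acyclic, and all strings have length $O(W)$. So $T(x)$ has the distribution of the circuit's output, and the language lies in $S_{\rm vote}(W)$. ∎
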